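# THE PRECISION OF GRID HIERARCHIES FOR THE 1-WASSERSTEIN DISTANCE: LOWER BOUNDS AND A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agarwal et al. (2023) approximate the 1-Wasserstein distance in $\mathbb R^d$ by solving a small transport problem in every cell of a hierarchy of randomly shifted grids. Their expected approximation factor is $O(d\log_\kappa n)$ when side lengths shrink by a fixed factor $\kappa$, and $O(d\log\log n)$ when they shrink doubly exponentially. We show how far the dependence on $n$ can be improved.

In the worst case it cannot be improved by any plan that sends only the excess of each cell out of that cell. For two independent $n$-point samples of one distribution, the ratio of expected costs drops to a square root. It is $O(d\sqrt{\log_\kappa n})$ for the first hierarchy, if $\kappa\ge\sqrt d$ and the mean distance between sample points is bounded below. It is $O(d\sqrt{\log\log n})$ for the second, if $d$ is polylogarithmic in $n$. Both square roots are necessary, however the grids are shifted and ties are broken. The examples are the uniform distribution on a square and an $n$-dependent distribution on stacked sheets in $\mathbb R^3$. The third dimension is needed: in the plane, the second hierarchy has ratio $O(1)$ for every distribution.

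## 1 INTRODUCTION

Let $A$ and $B$ be multisets of $n$ points each in $[0,1]^d$, and let $w^*$ be the least total length of a perfect matching between them. The 1-Wasserstein distance between the uniform distributions on $A$ and $B$ is $w^*/n$. Solvers such as the Sinkhorn method (Cuturi (2013)) estimate it up to an additive error. This says little when the distance is small, as it is when $A$ and $B$ are large samples of the same distribution.

Agarwal et al. (2023) obtain a relative guarantee by calling an additive solver inside the cells of $h$ nested grids. They bound the expected cost of each level by $O(d)w^*$ and add these bounds. Their synthetic experiments, which use two samples of one distribution, report estimates close to the optimum.

This raises two questions. Can all levels be expensive at once? If so, can this happen on samples? We show that the answer to the first is yes. On samples, however, the level costs obey a bound on their *sum of squares*. This replaces $h$ by $\sqrt h$, and we construct examples that attain $\sqrt h$.

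### 1.1 Problem Definition

Write $Z=\sum_{a\in A}\delta_a-\sum_{b\in B}\delta_b$. A *grid* partitions $\mathbb R^d$ into congruent half-open axis-parallel cubes, called *cells*. The center of a cell $\square$ is $c_\square$. A *hierarchy* is a sequence of grids $\mathbb G_1,\dots,\mathbb G_h$, each refining the previous one, with sides $\ell_1>\dots>\ell_h$. We let $\mathbb G_0=\{\mathbb R^d\}$, with an arbitrary center, and let $\mathbb G_{h+1}$ be the partition into points. The hierarchy is *randomly shifted* if, after the sides are chosen, it is translated by a uniform vector in $[0,\ell_1)^d$.

Let $\|Y\|$ denote the optimal transport cost of a signed measure $Y$ of total mass zero. The cost of level $i$ and the total cost are
$$w_i=\sum_{\square\in\mathbb G_i}\Big\|\sum_{\square'\in\mathbb G_{i+1},\ \square'\subset\square}Z(\square')(\delta_{c_{\square'}}-\delta_{c_\square})\Big\|,\qquad w=\sum_{i=0}^h w_i .\tag{1}$$
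The algorithms of Agarwal et al. (2023) approximate each term within a factor of 2. They report at most $2w$ and recover a plan of no greater cost.

That plan is *greedy*: for every cell $\square$, the edges with exactly one endpoint in $\square$ carry total mass $|Z(\square)|$. Our upper bounds are for $w$. Our lower bounds are for the true Euclidean cost of every greedy plan, fractional or integral.

We study their two choices of sides. Logarithms are to base 2.

- The *$\kappa$-schedule* has $\ell_i=2\kappa^{-i}$ for an integer $\kappa\ge2$. For additive error $\varepsilon$ and polynomial spread, they take $\kappa=\lceil4\sqrt d/\varepsilon\rceil$ and $h=O(\log_\kappa n)$.
- The *squaring schedule* has $h=\lfloor\log\log n\rfloor$ and $\ell_i$ within a factor 2 of $u\,n^{2^{-i}}$. The *unit* $u$ may depend on the input.

Fix a constant $c$. The unit is *calibrated* if it is within a factor $\log^cn$ of $w^*/n$. It is *calibrated in expectation* if $u\ge w^*/(n\log^cn)$ always and $\mathbb E[u\mid A,B]\le(\log^cn)\,w^*/n$. A unit of the second kind is calibrated, with $c+1$ in place of $c$, with probability $1-o(1)$. Their unit is $\sqrt d\,\theta/n$, where $\theta$ is an expected $O(d\log n)$-approximation of $w^*$. It is therefore calibrated in expectation when $d$ is polylogarithmic.

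We simplify their description in inessential ways. Our shift is exactly uniform, as theirs is for even $\kappa$. They stop early at cells holding one point, which only lowers $w$. In the squaring schedule we solve the cells of $\mathbb G_h$ directly. We also omit their rounding to integer coordinates and one extra coarse grid, both of which serve the running time.

By *samples of $\mu$* we mean that the $2n$ points of $A$ and $B$ are drawn independently from $\mu$.

### 1.2 Related Work

**Worst-Case Bounds:** The shifted quadtree bound is due to Charikar (2002) and Indyk & Thaper (2003). Shallower hierarchies were introduced by Agarwal & Varadarajan (2004) and Indyk (2007). Backurs et al. (2020) and Chen et al. (2022) analyze the true cost of quadtree plans in high dimension.

Lower bounds for embedding the Wasserstein distance into $L_1$ were proved by Naor & Schechtman (2007). They were made sharp by Gartland & Ostrovskii (2026) and Gartland et al. (2026). These concern worst-case cost estimates. They do not bound the cost of a plan, or the ratio on samples.

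**Random Inputs:** For the uniform distribution on a square, Ajtai, Komlós & Tusnády (1984) proved $\mathbb Ew^*=\Theta(\sqrt{n\log n})$. Bobkov & Ledoux (2021) gave a Fourier proof. In the quadtree metric the same matching costs $\Theta(\sqrt n\log n)$ (Abrahamson et al. (2008)). So for constant $\kappa$, a gap of $\sqrt{\log n}$ in the tree cost was known for this distribution.

Multiscale upper bounds for general distributions appear in Weed & Bach (2019) and Kloeckner (2018). Boedihardjo (2025) determines the expected distance between any measure and its empirical measure up to a polylogarithmic factor. That precision cannot distinguish the ratios considered here. Gattani et al. (2023) use the common-distribution model to speed up an exact algorithm. We know of no earlier improvement of the factor $O(dh)$ in this model.

### 1.3 Our Results

Throughout, $n$ is sufficiently large.

**Theorem 1.1.** *There is an instance on a line segment, with $1/4\le w^*\le1$, such that every greedy plan for a hierarchy with $k$ sides in $[1/n,1/\sqrt n]$ costs $\Omega(k)w^*$. This is $\Omega(\log_\kappa n)w^*$ for the $\kappa$-schedule with $\kappa\le n^{1/10}$ and $h\ge\log_\kappa n$. It is $\Omega(\log\log n)w^*$ for the squaring schedule with a calibrated unit.*

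**Theorem 1.2.** *Let $A,B$ be samples of any distribution $\mu$ on $[0,1]^d$, and let the hierarchy be randomly shifted.*

*(a) Let $\rho>0$ be the mean distance between two independent points from $\mu$. For the $\kappa$-schedule with $\kappa\ge\sqrt d$ and a fixed number $h$ of grids,*
$$\mathbb Ew=O\big(d\,(\sqrt h+\log_\kappa(1+1/\rho))\big)\,\mathbb Ew^*.$$

*(b) For the squaring schedule with a unit calibrated in expectation and $d\le\log^cn$, we have $\mathbb Ew=O(d\sqrt{\log\log n})\,\mathbb Ew^*$.*

*(c) If moreover $d\le2$ in (b), then $\mathbb Ew=O(1)\,\mathbb Ew^*$.*

**Theorem 1.3.** *Each statement below holds with probability $1-o(1)$, simultaneously for all shifts and all greedy plans.*

*(a) For samples of the uniform distribution on $[0,1]^2$, and the $\kappa$-schedule with $\kappa\le n^{1/10}$ and $h\ge\log_\kappa n$, the plan costs $\Omega(\sqrt{\log_\kappa n})\,\mathbb Ew^*$.*

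*(b) There is a distribution on $[0,1]^3$, depending on $n$, such that for its samples and every squaring schedule with a calibrated unit, the plan costs $\Omega(\sqrt{\log\log n})\,\mathbb Ew^*$.*

For fixed $d$, the largest possible ratios are therefore as follows. The first row assumes $\sqrt d\le\kappa\le n^{1/10}$, $\log_\kappa n\le h=O(\log_\kappa n)$ and, for samples, $\rho=\Omega(1)$.

| | worst case | samples, $d=2$ | samples, $d\ge3$ |
|---|---|---|---|
| $\kappa$-schedule | $\Theta(\log_\kappa n)$ | $\Theta(\sqrt{\log_\kappa n})$ | $\Theta(\sqrt{\log_\kappa n})$ |
| squaring schedule | $\Theta(\log\log n)$ | $\Theta(1)$ | $\Theta(\sqrt{\log\log n})$ |

**Overview of the Proofs:** A level of the hierarchy pays for the sampling noise in one band of scales. Disjoint bands carry essentially independent noise. Their dual Lipschitz functions can therefore be added with coefficients $1/\sqrt h$, because the gradients add like a random walk. We stop this walk where it becomes large, an idea from the lower bound of Ajtai, Komlós & Tusnády (1984). A greedy plan, by contrast, must pay for each band with a separate set of edges.

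**Technical Challenge:** A band can span $\Theta(\log n)$ scales, and estimating it scale by scale would lose more than we hope to gain. We therefore combine the optimal dual functions of whole bands.

For Theorem 1.3(b), the noise must be large at $\Theta(\log\log n)$ widely separated scales and small in between. The optimum must still be able to share its work among those scales. Theorem 1.2(c) rules this out in the plane. We achieve it with parallel sheets whose heights form a Cantor set.

**Limitations:** The results on samples compare expected costs, and we do not claim that the factor $d$ is tight. The lower bounds concern greedy plans. In fixed dimension, other methods give a $(1+\varepsilon)$-approximation in near-linear time (Raghvendra & Agarwal (2020)).

## 2 PRELIMINARIES

We write $\lesssim$ for an inequality up to a constant that depends at most on $c$. For a finitely supported signed measure $Y$, let $|Y|$ be its total variation, let $\langle f,Y\rangle=\int f\,dY$, and put
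$$\|Y\|_R=\sup\{\langle f,Y\rangle:\ \mathrm{Lip}(f)\le1,\ |f|\le R\}.$$
By linear programming duality, $\|Y\|_R$ is the least cost of writing $Y$ as a combination of dipoles $\delta_x-\delta_y$, at price $|x-y|$ each, and atoms $\delta_x$, at price $R$ each. We have $\|Z\|_R\le w^*$, and $\|Y\|_{tR}\le t\|Y\|_R$ for $t\ge1$.

We use the contraction principle and the Khintchine–Kahane inequality (Ledoux & Talagrand (1991)), and the bounded differences inequality (McDiarmid (1989)).

### 2.1 Random Signs

Generate the samples by drawing independent *pairs* $(x_j,y_j)$ from $\mu\times\mu$, and letting independent uniform signs $\zeta_j$ decide which point of each pair joins $A$. Then $Z=G_x-G_y$, where $G_x=\sum_j\zeta_j\delta_{x_j}$ and $G_y=\sum_j\zeta_j\delta_{y_j}$.

**Lemma 2.1.** *If $R$ is a function of the pairs, then $\mathbb E\|G_x\|_R\le\mathbb Ew^*+\sqrt n\,\mathbb ER$. If $R$ is constant, then $\mathbb E\|G_x\|_R\le\mathbb E\|Z\|_R+\sqrt nR$. The same holds for $G_y$.*

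*Proof.* If $|f|\le R$, then $\langle f,G_x\rangle\le\sum_j\zeta_j(f(x_j)-\int f\,d\mu)+R|\sum_j\zeta_j|$. The first sum is the average of $\langle f,Z\rangle$ over the $y_j$. Take its supremum over all 1-Lipschitz $f$, or over those with $|f|\le R$, and apply Jensen's inequality. ∎

For a fixed multiset $P$ of $n$ points, let $G=\sum_{x\in P}\zeta_x\delta_x$ and $\Gamma=\sum_{x\in P}\gamma_x\delta_x$, where the $\gamma_x$ are independent standard Gaussians. Jensen's inequality gives $\mathbb EN(G)\lesssim\mathbb EN(\Gamma)$ for every seminorm $N$. For the transport norm the converse also holds (Appendix A.1).

**Lemma 2.2.** $\mathbb E\|\Gamma\|_R\lesssim\mathbb E\|G\|_R$.

### 2.2 A Lower Bound from Bands of Scales

Let $D_k=10^k$ for $k\in\mathbb Z$. We build nested partitions $\mathcal P_k$ of $P$ into *clusters*, each with a representative point. When $4D_k$ is below the least distance between distinct locations, the clusters of $\mathcal P_k$ are the classes of co-located points.

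To form $\mathcal P_{k+1}$, scan $\mathcal P_k$ in order of decreasing size. If the representative of the current cluster is within $4D_k$ of that of an earlier *leader*, the cluster joins one such leader. Otherwise it becomes a leader. Each merged cluster keeps the representative of its leader. By induction, the clusters of $\mathcal P_k$ have diameter at most $D_k$, and their representatives are more than $4D_{k-1}$ apart.

We view vectors in $\mathbb R^P$ as signed measures. Let $E_k$ be the orthogonal projection that averages over each cluster of $\mathcal P_k$. For $k\le l$, define
$$\omega_k=D_k\sum_{Q\in\mathcal P_k}\sqrt{|Q|},\qquad\beta(k,l)=\mathbb E\|E_k\Gamma\|_{D_l}.$$
Thus $\beta(k,l)$ is the cost of the noise between scales $D_k$ and $D_l$. Note that $D_k\,\mathbb E|E_k\Gamma|\le\omega_k$.

**Lemma 2.3.** *Let $R>0$ and let $T$ be minimal with $D_T\ge R$. Let $[k_i,l_i]$ be integer intervals with $l_i\le T$ that cover no integer more than $q$ times. Then, with constants independent of $d$,*
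$$\Big(\sum_{k\le T}\omega_k^2\Big)^{1/2}\lesssim\mathbb E\|G\|_R,\qquad\Big(\sum_i\beta(k_i,l_i)^2\Big)^{1/2}\lesssim\sqrt q\ \mathbb E\|G\|_R .$$

The proof is in Appendix A.2.

### 2.3 Smoothing in the Square

We use the method of Bobkov & Ledoux (2021). Extend a continuous function $f$ on $[0,1]^2$ to the plane by reflection, and let $\mathsf H_sf(x)=\mathbb Ef(x+s\gamma)$ for a standard planar Gaussian $\gamma$.

The orthonormal cosine basis $e_p$, $p\in\mathbb Z_{\ge0}^2$, satisfies $|e_p|\le2$ and $\mathsf H_se_p=e^{-\pi^2s^2|p|^2/2}e_p$. If $f$ is 1-Lipschitz, then $|\mathsf H_sf-f|\le2s$ and $\sum_p|p|^2\hat f(p)^2\le1$.

For $0<s\le t\le1$, let $b_{s,t}(p)\in[0,1]$ be the multiplier of $\mathsf H_s-\mathsf H_t$. Splitting the sum at $|p|=1/t$ and $|p|=1/s$ gives
$$\sum_{p\ne0}b_{s,t}(p)/|p|^2\lesssim\log(2t/s).\tag2$$
Call a random signed measure $Y$ on the square *$m$-bounded* if $\mathbb E\langle e_p,Y\rangle^2\lesssim m$ for all $p$. For such $Y$, the Cauchy–Schwarz inequality, (2) and $\sum_pe^{-\pi^2t^2|p|^2}\lesssim t^{-2}$ give
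$$\mathbb E\sup_{\mathrm{Lip}(f)\le1}\langle(\mathsf H_s-\mathsf H_t)f,Y\rangle\lesssim\sqrt{m\log(2t/s)},\qquad\mathbb E\sup_{|f|\le t}\langle\mathsf H_tf,Y\rangle\lesssim\sqrt m.\tag3$$

## 3 AN $O(d\sqrt h)$ BOUND FOR SAMPLES

In this section we prove Theorem 1.2.

**The Cost of One Level:** For two nested grids with sides $\ell'<\ell$, formula (1) defines a seminorm on all finitely supported signed measures. On an atom it is at most $\sqrt d\,\ell/2$.

Consider a dipole $\delta_x-\delta_y$. The coarse grid separates $x$ and $y$ with probability at most $\|x-y\|_1/\ell$, and then the cost is at most $\sqrt d\,\ell$. Otherwise the cost is the distance between the centers of their fine cells, whose expectation is at most $\|x-y\|_1$. So the expected cost is at most $2d|x-y|$. This recovers the bound of Agarwal et al. (2023), which also holds at levels $0$ and $h$:
$$\mathbb E_{\rm shift}\,w_i\le2d\,w^*.\tag4$$

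Let $N_{a,b}(Y)$ be the supremum, over all $a\le\ell'<\ell\le b$ with $\ell/\ell'$ an integer, of this seminorm averaged over the shift. Taking the supremum lets the sides depend on the input. The bounds on atoms and dipoles give
$$N_{a,b}(Y)\le2d\,\|Y\|_b .\tag5$$
The next lemma, proved in Appendix B, shows that noise far below scale $a$ can be discarded.

**Lemma 3.1.** *Let $l$ be minimal with $D_l\ge b$, let $m$ be maximal with $2dD_m\le a$, and let $k$ be maximal with $dD_k\le D_m$. Then $\mathbb EN_{a,b}(G)\lesssim d\,(\beta(k,l)+\omega_m)$.*

Here $[D_k,D_l]$ lies in $[a/(200d^2),10b]$, which we call the *enlargement* of $[a,b]$.

Suppose that $R$ and at most $h$ intervals $[a_i,b_i]$ are determined by the pairs, with $b_i\le R$ and $\sqrt n\,\mathbb ER\le\mathbb Ew^*$. Suppose also that the enlargements cover each point $O(1)$ times. Condition on the pairs and use $N_{a,b}(Z)\le N_{a,b}(G_x)+N_{a,b}(G_y)$. Lemma 3.1, the Cauchy–Schwarz inequality, Lemma 2.3 and Lemma 2.1, in this order, give
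$$\mathbb E\sum_iN_{a_i,b_i}(Z)\lesssim d\sqrt h\ \mathbb E\big(\|G_x\|_R+\|G_y\|_R\big)\lesssim d\sqrt h\ \mathbb Ew^*.\tag6$$

**The $\kappa$-Schedule:** Let $R=\mathbb Ew^*/\sqrt n$. Use the intervals $[\ell_{i+1},\ell_i]$ with $1\le i<h$ and $\ell_i\le R$. Since $\kappa\ge\max\{2,\sqrt d\}$, their enlargements have bounded overlap, and (6) applies.

Testing $Z$ against linear functions and using the Khintchine–Kahane inequality gives
$$\mathbb Ew^*\ge\mathbb E\Big|\sum_j\zeta_j(x_j-y_j)\Big|\gtrsim\mathbb E\Big(\sum_j|x_j-y_j|^2\Big)^{1/2}\ge\sqrt n\,\rho .$$
So $R\gtrsim\rho$, and only $O(1+\log_\kappa(1+1/\rho))$ levels remain. Bounding them by (4) proves part (a).

**The Squaring Schedule:** Let $\bar w=\mathbb E[w^*\mid\text{pairs}]$, $R=\bar w/\sqrt n$ and $L=\log^{c+4}n$. We may assume $\bar w>0$. Call the outcome *bad* if $u\notin[\bar w/(nL),\,L\bar w/n]$.

If $u<\bar w/(nL)$, then $w^*\le\bar w/\log^4n$. By Markov's inequality, $u>L\bar w/n$ has conditional probability at most $\log^{-4}n$. The Khintchine–Kahane inequality gives $\mathbb E[(w^*)^2\mid\text{pairs}]\lesssim\bar w^2$. Hence $\mathbb E[w^*\mathbf 1_{\rm bad}]\lesssim\mathbb Ew^*/\log^2n$. By (4), bad outcomes contribute $o(d)\,\mathbb Ew^*$ to $\mathbb Ew$.

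For the other outcomes and $2\le i<h$, we have $\mathbb E_{\rm shift}w_i\le N_{a_i,b_i}(Z)$, where
$$a_i=\frac{\bar w}{2Ln}\,n^{2^{-i-1}},\qquad b_i=\frac{2L\bar w}{n}\,n^{2^{-i}}\le2Ln^{-1/4}R .$$
If $n^{2^{-i}}\ge(400d^2L)^4$, the enlargement of $[a_i,b_i]$ lies in $\frac{\bar w}n\,[n^{2^{-i-2}},n^{2^{-i+1}}]$. These enlargements cover each point at most four times, so (6) applies to these levels. There are $O(\log\log\log n)=O(\sqrt h)$ other levels, which we bound by (4). This proves part (b).

**Improvement in the Plane:** Let $d\le2$ and $k\le l$. Representatives are separated, so a cluster of $\mathcal P_l$ contains $O((D_l/D_k)^2)$ clusters of $\mathcal P_k$. The Cauchy–Schwarz inequality gives $\omega_k\lesssim\omega_l$. Thus in the plane, noise at one scale forces noise at every larger scale. By Lemma 2.3, for $l\le T$,
$$\omega_l\lesssim\mathbb E\|G\|_R\big/\sqrt{T-l+1}.$$

Next, enclose each $U\in\mathcal P_l$ in a square of side $D_l$ and rescale that square to side 1. The restriction of $E_k\Gamma$ to $U$ is $|U|$-bounded, because $E_k$ is an orthogonal projection. With $s=D_k/D_l$, write
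$$f=(f-\mathsf H_sf)+(\mathsf H_s-\mathsf H_1)f+\mathsf H_1f.$$
Applying (3) and summing over $U$ gives
$$\beta(k,l)\lesssim\omega_k+\sqrt{l-k+1}\ \omega_l\lesssim\sqrt{l-k+1}\ \omega_l .$$

For $[a_i,b_i]$ with $2\le i<h$, the integers of Lemma 3.1 satisfy $T-l\gtrsim\log n$ and $l-k+1\lesssim2^{-i}\log n+\log\log n$. Therefore, given the pairs,
$$\mathbb EN_{a_i,b_i}(G_x)\lesssim\Big(2^{-i/2}+\sqrt{\tfrac{\log\log n}{\log n}}\Big)\mathbb E\|G_x\|_R,$$
and likewise for $G_y$. The factors sum to $O(1)$ over $i$, so Lemma 2.1 bounds these levels by $O(\mathbb Ew^*)$ in total. Levels $0$, $1$, $h$ and the bad outcomes are bounded as before. This proves part (c). ∎

## 4 LOWER BOUNDS FOR GREEDY PLANS

### 4.1 The Worst Case

Let $F_0,\dots,F_{n-1}$ be independent uniform bits. Put $A=\{j/n\}$ and $B=\{(j+F_j)/n\}$ on the first axis. For $p\in(j/n,(j+1)/n]$ we have $Z((-\infty,p))=F_j$. Hence $w^*=\frac1n\sum_jF_j$, which lies in $[1/4,1]$ with probability $1-o(1)$.

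A grid of side $\ell\in[1/n,1/\sqrt n]$ has at least $\lfloor1/\ell\rfloor$ walls in $(0,1]$, and they read distinct bits. Divide these walls into consecutive quadruples. By Chernoff's bound, $\Omega(1/\ell)$ quadruples read $0,0,1,1$, except with probability $e^{-\Omega(\sqrt n)}$.

Which bits are read depends only on the position of the pair (shift, $\ell$) in an arrangement of $O(n^2)$ lines. By a union bound, we can fix bits for which the conclusion holds for all these grids.

Such a quadruple bounds three cells of weights $0,1,0$. A greedy plan matches one unit of $A$ in the middle cell outside that cell, and no edge leaves either neighbor. So this unit travels at least $\ell$.

Let $m(t)$ be the mass on edges of length at least $t$. We have shown that $m(\ell_i)\gtrsim1/\ell_i$ for $k$ values of $i$. The intervals $(\ell_i/2,\ell_i]$ are disjoint, so the cost $\int_0^\infty m(t)\,dt$ is $\Omega(k)$.

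The $\kappa$-schedule has $k=\Omega(\log_\kappa n)$. A calibrated unit is within a polylogarithmic factor of $1/n$, so the squaring schedule has $k=h-O(\log\log\log n)$. This proves Theorem 1.1. ∎

### 4.2 Charging a Band to Its Own Edges

Let $d\le3$. For a power of two $t\le1$, let $\mathbb D_t$ be the standard dyadic grid of side $t$. Call $\mu$ *tame* if
$$t\sum_{\square\in\mathbb D_t}\sqrt{\mu(\square)}\le10\quad\text{for all such }t.$$
Call $t$ *active* if the cells with $\mu(\square)\ge1/n$ contribute at least 1 to this expression.

**Lemma 4.1.** *There are absolute constants $c_0,C_0>0$ such that, for samples of a tame $\mu$, both statements below hold with probability $1-o(1)$.*

*(i) Take any two nested grids with sides $1/n\le\ell'<\ell\le1/\log n$, and any plan that is greedy for both. If $[\ell',\ell]$ contains $K$ active scales, then the edges that lie within a coarse cell but not within a fine cell cost at least $(c_0\sqrt K-C_0)\sqrt n$.*

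*(ii) If there are $K$ active scales below $1/\log n$, then $w^*\ge(c_0\sqrt K-C_0)\sqrt n$.*

The proof is in Appendix C.1. Disjoint runs of levels in a hierarchy give disjoint sets of edges, so their bounds add.

**The Uniform Square:** The uniform distribution is tame, and every $t\ge n^{-1/2}$ is active. Divide the levels with sides in $[n^{-1/2},1/\log n]$ into runs of $\lceil K_0/\log\kappa\rceil$ levels, for a large constant $K_0$. There are $\Omega(\log_\kappa n)$ runs, and each costs $\Omega(\sqrt{n\log\kappa})$. Since $\mathbb Ew^*=O(\sqrt{n\log n})$ (Ajtai, Komlós & Tusnády (1984)), Theorem 1.3(a) follows. ∎

### 4.3 Stacked Sheets

**Construction:** Let $J=\lfloor\frac16\log\log n\rfloor$, and let $M$ be $\log n$ rounded up to a power of two. Put $s_0=1$. For $1\le j\le J$, let $s_j$ be $n^{-1/2+8^{-j}}$ rounded up to a power of two, and let $t_j=M^2s_j$. Since $n^{8^{-J}}\ge2^{\sqrt{\log n}}$, we have
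$$t_j\le s_{j-1}/2,\qquad s_j\ge M^j/\sqrt n .\tag7$$

Consider the $M$-ary tree of depth $J$. Give the node $v\in\{0,\dots,M-1\}^j$ the height $z_v=\sum_{i\le j}v_iMs_i$. For $j<J$, the descendants of $v$ have heights in $[z_v,z_v+2t_{j+1}]\subset[z_v,z_v+s_j]$.

For $j\ge1$, the *sheet* of $v$ is the lattice $(s_j\mathbb Z^2\cap[0,1)^2)\times\{z_v\}$, with mass $M^{-2j}$ spread evenly over it. The sheets of depth $j$ have total mass $M^{-j}$. Let $\mu$ be the sum of all sheets, with the remaining mass placed at the origin.

The sheets below a node are light, so they add little noise at that node's scale. They are also close together, so the optimum can combine their horizontal flows. Appendix C.2 makes this precise.

**Lemma 4.2.** $\mathbb Ew^*\lesssim J\sqrt n$.

**The Distribution Is Tame:** Given $t$, let $j$ be the number of indices $i\ge1$ with $s_i>t$. The square root is subadditive, so we can bound the parts of $\mu$ separately.

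- The sheets of depth $i\le j$ contribute at most $t\cdot M^is_i^{-2}\cdot M^{-i}s_i=t/s_i$. These terms sum to at most 2.
- If $j<J$, each of the $M^{j+1}$ subtrees rooted at depth $j+1$ has mass at most $2M^{-2j-2}$ and meets at most $2t^{-2}$ cells. By the Cauchy–Schwarz inequality, together they contribute at most 2.
- The origin contributes at most 1.

**Active Scales:** Let $t\in[s_j,Ms_j]$ be a power of two. The heights at depth $j$ are distinct multiples of $Ms_j$, so these sheets occupy $M^jt^{-2}$ distinct cells of $\mathbb D_t$. Each such cell has mass at least $M^{-2j}t^2$, which is at least $1/n$ by (7). Hence $t$ is active.

**The Cost of a Greedy Plan:** By Lemma 4.1(ii), Lemma 4.2 and Markov's inequality, $\sqrt n\le w^*\le\sqrt n\log n$ with probability $1-o(1)$. Every calibrated unit is then within a polylogarithmic factor of $n^{-1/2}$. For $1\le j\le J$, it follows that
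$$1/n\le\ell_{3j+1}\le2u\,n^{8^{-j}/2}\le s_j,\qquad Ms_j\le\tfrac12u\,n^{2\cdot8^{-j}}\le\ell_{3j-1}\le1/\log n .$$
Apply Lemma 4.1(i) to $\mathbb G_{3j-1}$ and $\mathbb G_{3j+1}$, with $K\ge\log M\ge J$. The resulting $J$ sets of edges are disjoint. So every greedy plan costs $\Omega(J^{3/2}\sqrt n)=\Omega(\sqrt J)\,\mathbb Ew^*$. This proves Theorem 1.3(b). ∎

## REFERENCES

J. Abrahamson, B. Csaba, and A. Shokoufandeh. Optimal random matchings on trees and applications. *APPROX-RANDOM*, 2008.

P. K. Agarwal, S. Raghvendra, P. Shirzadian, and R. Sowle. A higher precision algorithm for computing the 1-Wasserstein distance. *ICLR*, 2023.

P. K. Agarwal and K. R. Varadarajan. A near-linear constant-factor approximation for Euclidean bipartite matching? *SoCG*, 2004.

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner. Scalable nearest neighbor search for optimal transport. *ICML*, 2020.

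S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 31, 2021.

M. T. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615, 2025.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

X. Chen, R. Jayaram, A. Levi, and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. *STOC*, 2022.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

A. G. Gattani, S. Raghvendra, and P. Shirzadian. A robust exact algorithm for the Euclidean bipartite matching problem. *NeurIPS*, 2023.

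P. Indyk. A near linear time constant factor approximation for Euclidean bichromatic matching (cost). *SODA*, 2007.

P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

B. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 37, 2007.

S. Raghvendra and P. K. Agarwal. A near-linear time ε-approximation algorithm for geometric bipartite matching. *J. ACM*, 67, 2020.

## A MISSING DETAILS OF SECTION 2

### A.1 Proof of Lemma 2.2

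**A Short Ordering of the Points:** We start with the standard moat argument. Join two points of $P$ when they are at distance at most $t$. Let $C_t(x)$ be the component of $x$, and let $N(t)$ be the number of components. The function
$$x\mapsto\frac12\int_0^{2R}\operatorname{sign}G(C_t(x))\,dt$$
is 1-Lipschitz on $P$ and bounded by $R$, and it extends to $\mathbb R^d$ with the same bounds. Every component $C$ has $\mathbb E|G(C)|\ge1$. So $\mathbb E\|G\|_R\ge\frac12\int_0^{2R}N(t)\,dt$.

A minimum spanning tree for the distance $\min\{|x-y|,2R\}$ has weight $\int_0^{2R}(N(t)-1)\,dt$. Order $P$ as $x_1,\dots,x_n$ by walking around this tree. Put $\alpha_j=\min\{|x_j-x_{j+1}|,2R\}$ for $j<n$, and $\alpha_n=R$. Then $\sum_j\alpha_j\le4\,\mathbb E\|G\|_R$.

Below, $f$ ranges over the functions defining $\|\cdot\|_R$. Put $f_j=f(x_j)$, and put $f_j=\alpha_j=0$ for $j>n$. Then $|f_j-f_{j+1}|\le\alpha_j$. Pad the index set to a power of two with further signs and Gaussians.

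**Spreading Large Values:** For each dyadic block $I$ of indices, define $y_I$, $v_I$ and $q_I$ from the bottom up. For a singleton, $y_{\{j\}}=\gamma_j$. Otherwise $y_I=q_{I'}+q_{I''}$, where $I',I''$ are the halves of $I$. In both cases $v_I$ is $y_I$ clipped to $[-2,2]$, and $q_I=y_I-v_I$.

Let $f_I$ be the mean of $f_j$ over $I$. Let $\hat I$ be the parent of $I$, with $f_{\hat I}=0$ when $I$ is the root. Then
$$\sum_j\gamma_jf_j=\sum_Iv_If_I+\sum_Iq_I(f_I-f_{\hat I}).\tag8$$

For blocks of size $2^s$, put $m_s=\mathbb Ee^{|q_I|}-1$. For $y\ge0$ we have $e^{(y-2)_+}-1\le e^{-2}(e^y-1)$. This gives $m_0\le1$ and
$$m_{s+1}\le e^{-2}\big((1+m_s)^2-1\big)\le m_s/2.$$
So $\mathbb E|q_I|\le2^{-s}$. Also $|f_I-f_{\hat I}|\le\sum_{j\in\hat I}\alpha_j$, where the sum is over all $j$ for the root. The expected supremum of the last sum in (8) is therefore at most $4\sum_j\alpha_j$.

For a fixed size $2^s$, the $v_I$ are independent, symmetric and bounded by 2. Let $\zeta_I$ be independent signs. The contraction principle, followed by two applications of Jensen's inequality, gives
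$$\mathbb E\sup_f\sum_Iv_If_I\le2\,\mathbb E\sup_f\sum_I\zeta_If_I\lesssim2^{-s/2}\,\mathbb E\sup_f\sum_I\Big(\sum_{j\in I}\zeta_j\Big)f_I\le2^{-s/2}\,\mathbb E\|G\|_R .$$
The second step conditions on the signs of the block sums, and the third on the block sums themselves. Summing over $s$ finishes the proof. ∎

### A.2 Proof of Lemma 2.3

Let $[Y]_{r,R}$ be the supremum of $\langle g,Y\rangle$ over functions with $|g|\le R$, $|\nabla g|\le1$ and $\mathrm{Lip}(\nabla g)\le1/r$.

We use the regularization theorem of Lasry & Lions (1986). It implies that every 1-Lipschitz function on a Hilbert space that is bounded by $R$ lies uniformly within $Cr$ of such a $g$, for an absolute constant $C$. Hence
$$\|Y\|_R\le[Y]_{r,R}+Cr|Y|.\tag9$$

**Lemma A.1.** *Let $r_i\le R_i$ and $R_{i+1}\le r_i/2$. If the $Y_i$ are finitely many independent symmetric random signed measures on $P$, then*
$$\Big(\sum_i\big(\mathbb E[Y_i]_{r_i,R_i}\big)^2\Big)^{1/2}\lesssim\mathbb E\Big\|\sum_iY_i\Big\|_{R_1}.$$

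*Proof.* Multiply the $Y_i$ by independent signs $\zeta_i$, which preserves their joint law, and condition on the $Y_i$. Let $g_i$ be admissible for $[\cdot]_{r_i,R_i}$, and let $\lambda_i\ge0$ with $\sum_i\lambda_i^2=1$. It suffices to show
$$\sum_i\lambda_i\langle g_i,Y_i\rangle\le16\,\mathbb E_\zeta\Big\|\sum_i\zeta_iY_i\Big\|_{R_1}.\tag{10}$$

Let $\psi$ equal 1 on $[0,2]$, vanish on $[3,\infty)$, and be linear in between. With $X_0=0$, define
$$X_i(x)=\sum_{j\le i}\lambda_j\zeta_j\nabla g_j(x),\qquad\chi_i(x)=\psi\Big(\max_{0\le j<i}|X_j(x)|\Big),\qquad\bar\chi_i=\mathbb E\chi_i .$$
Since $\mathbb E|X_i(x)|^2\le1$, Doob's maximal inequality gives $\bar\chi_i\ge3/4$. Put
$$\phi_i=\chi_i/\bar\chi_i,\qquad f=\sum_i\lambda_i\zeta_i\phi_ig_i.$$
The function $\phi_i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. So $\mathbb E[\zeta_i\zeta_j\phi_i(x)]$ is 1 if $i=j$ and 0 otherwise. Thus $\mathbb E\langle f,\sum_j\zeta_jY_j\rangle$ equals the left side of (10).

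Clearly $|f|\le\frac43\sum_iR_i\le3R_1$. It remains to show that $|\nabla f|\le16$. Almost everywhere,
$$\nabla f=\sum_i\phi_i\,(X_i-X_{i-1})+\sum_i\lambda_i\zeta_ig_i\nabla\phi_i .$$

Fix $x$, and let $m$ be the last index with $\chi_m(x)>0$. Then $|X_i(x)|\le4$ for all $i\le m$. The sequence $\chi_i(x)$ decreases within $[0,1]$, and $1/\bar\chi_i(x)$ increases within $[1,4/3]$. So $\phi_i(x)$ is at most $4/3$ and has total variation at most $5/3$ in $i$. Summation by parts bounds the first sum by 12.

Both $\chi_i$ and $\bar\chi_i$ have Lipschitz constant at most $\sum_{j<i}\lambda_j/r_j$. The Lipschitz constant of $\phi_i$ is at most four times this. Since $R_i/r_j\le2^{j-i}$, the second sum is at most $4\sum_{j<i}\lambda_i\lambda_j2^{j-i}\le4$. ∎

We now prove Lemma 2.3. In this proof only, let $E_l$ average over all of $P$ when $l>T$. Put $\Gamma^{k,l}=(E_k-E_l)\Gamma$ and $\Phi=\mathbb E\|\Gamma\|_{D_T}$. Lemma 2.2 gives $\Phi\lesssim\mathbb E\|G\|_R$, and constant test functions give $D_T\sqrt n\lesssim\Phi$.

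For disjoint intervals $[k_i,l_i)$, the projections $E_{k_i}-E_{l_i}$ are mutually orthogonal. So the $\Gamma^{k_i,l_i}$ are independent and symmetric, and Jensen's inequality gives $\mathbb E\|\sum_i\Gamma^{k_i,l_i}\|_{D_T}\le\Phi$.

**Single Scales:** Let $\omega_k^*$ be the part of $\omega_k$ that comes from the leaders of $\mathcal P_k$. Put
$$\Omega^2=\sum_{k\le T}\omega_k^2,\qquad\Omega_*^2=\sum_{k<T}(\omega_k^*)^2.$$
Both are finite, since $\omega_k\le nD_k$.

The leader $Q_0$ of $U\in\mathcal P_{k+1}$ is its largest part, so $|U|\le\sqrt{|Q_0|}\sum_{Q\subset U}\sqrt{|Q|}$. By the Cauchy–Schwarz inequality, $\omega_{k+1}^2\le100\,\omega_k^*\omega_k$. Summing over $k<T$ gives $\Omega\le100\,\Omega_*$.

Around the representative of each leader $Q$, place a smooth radial bump. It equals $c_1D_k\operatorname{sign}\Gamma(Q)$ up to radius $D_k$ and vanishes beyond radius $2D_k$. The supports are disjoint. For a small absolute constant $c_1$, the sum $g$ of these bumps is admissible for $[\cdot]_{D_k,D_k}$ in every dimension.

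The noise on the other clusters is independent of $g$, so $\mathbb E\langle g,E_k\Gamma\rangle\gtrsim\omega_k^*$. For any integer $\tau\ge1$, it follows that
$$\omega_k^*\lesssim\mathbb E[\Gamma^{k,k+\tau}]_{D_k,D_k}+D_k\,\mathbb E|E_{k+\tau}\Gamma| .$$
The last term is at most $10^{-\tau}\omega_{k+\tau}$ if $k+\tau\le T$, and at most $D_k\sqrt n$ otherwise. Apply Lemma A.1 to the finite subsets of each residue class modulo $\tau$. This gives
$$\Omega\lesssim\Omega_*\lesssim\sqrt\tau\,\Phi+10^{-\tau}\Omega .$$
Taking $\tau$ to be a large constant yields $\Omega\lesssim\Phi$, which is the first claim.

**Bands:** By (9),
$$\beta(k,l)\le\mathbb E[\Gamma^{k,l}]_{D_k,D_l}+\omega_l+C\omega_k .$$
The intervals $[k_i,l_i]$ split into $q$ families of pairwise disjoint intervals. Within one family, Lemma A.1 and the first claim give $\sum_i\beta(k_i,l_i)^2\lesssim\Phi^2$. Adding the families proves the second claim. ∎

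## B MISSING DETAILS OF SECTION 3

We prove Lemma 3.1. It suffices to bound $\mathbb EN_{a,b}(\Gamma)$. By (5), $\mathbb EN_{a,b}(E_k\Gamma)\le2d\,\beta(k,l)$.

Write $\Gamma-E_k\Gamma=\sum_{U\in\mathcal P_m}Y_U$, where $Y_U$ is supported on $U$ and has total mass zero. We show that $\mathbb EN_{a,b}(Y_U)\le16\,dD_m\sqrt{|U|}$. Summing over $U$ then completes the proof.

**Reduction to One Grid:** For a randomly shifted grid of side $t$, let
$$F(t)=t\,\mathbb E_{\rm shift}\sum_\square|Y_U(\square)|.$$
In each coarse cell, move the weights of all children to the center of one child that meets $U$. These moves have length at most $D_m+\sqrt d\,\ell'\le2\sqrt d\,\ell'$. Then move their total to the center of the coarse cell. This shows that $N_{a,b}(Y_U)\le4\sqrt d\,\sup_{t\ge a}F(t)$.

Let $t_0=2dD_m\le a$, and enclose $U$ in an axis-parallel cube of side $D_m$. For $t\ge t_0$, each coordinate independently has a wall through this cube with probability $D_m/t$. Given that it does, the position of the wall is uniform. If there is no wall, the sum defining $F$ vanishes. Hence
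$$F(t)=\sum_{\emptyset\ne I\subset[d]}t\,(D_m/t)^{|I|}(1-D_m/t)^{d-|I|}\,\alpha_I,$$
where the $\alpha_I\ge0$ do not depend on $t$. The factor $t(D_m/t)^{|I|}$ does not increase with $t$, and $(1-D_m/t_0)^d\ge1/2$. So $F(t)\le2F(t_0)$.

**Bounding $F(t_0)$:** Fix a shift, and let $I$ be its set of coordinates with a wall through the cube. At most $2^{|I|}$ cells meet $U$. Let $n'$ count the points of $U$ whose cluster in $\mathcal P_k$ is split by the grid. An unsplit cluster contributes zero to every $Y_U(\square)$, so $\sum_\square\operatorname{Var}Y_U(\square)\le n'$.

Over the shift, $\mathbb E2^{|I|}=(1+\frac1{2d})^d\le2$ and $\mathbb En'\le|U|\,dD_k/t_0\le|U|/(2d)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb EF(t_0)\le t_0\sqrt{|U|/d}=2\sqrt d\,D_m\sqrt{|U|}.$$
The claimed bound follows. ∎

## C MISSING DETAILS OF SECTION 4

### C.1 Proof of Lemma 4.1

**Excess in All Grids:** Let $\mathbb G$ be a grid of side $\ell\in[1/n,1/\log n]$, and let $t$ be $\ell$ rounded down to a power of two. Let $X(\mathbb G)$ be the sum of $|Z(\cdot)|$ over the parts of the common refinement of $\mathbb G$ and $\mathbb D_t$. We claim that with probability $1-o(1)$,
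$$X(\mathbb G)\lesssim\sqrt n/\ell\quad\text{for all such }\mathbb G.\tag{11}$$

Let $S_t=\sum_{\square\in\mathbb D_t}\sqrt{n_\square}$, where $n_\square$ counts the points of both samples in $\square$. Tameness gives $\mathbb ES_t\lesssim\sqrt n/t$. Moving one point changes $S_t$ by at most 2. By bounded differences, $S_t\lesssim\sqrt n/t$ for all $O(\log n)$ values of $t$, with probability $1-o(1)$.

Now condition on the pairs. Each dyadic cell is split into at most 8 parts, so $\mathbb E_\zeta X(\mathbb G)\le\sqrt8\,S_t$. Flipping one sign changes $X(\mathbb G)$ by at most 4.

The partition of the $2n$ points is determined by $t$ and by the position of (shift, $\ell$) in an arrangement of $O(n^2)$ hyperplanes in dimension at most 4. So only $n^{O(1)}$ partitions occur. By bounded differences and a union bound, all of them satisfy $X(\mathbb G)\le\sqrt8\,S_t+O(\sqrt{n\log n})$ with probability $1-o(1)$. This proves (11).

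**Noise in the Band:** Let $t'\le t$ be $\ell'$ and $\ell$ rounded down to powers of two. Let $\pi$ send each point to the lowest corner of its cell in $\mathbb D_{t'}$. Apply Section 2.2 to $P=\{\pi x_j\}$ with $R=t$.

Let $s\in[t',t]$ be active, and let $k$ be minimal with $D_k\ge s$. A cluster of $\mathcal P_k$ meets $O(1)$ cells of $\mathbb D_s$, so
$$\omega_k\gtrsim s\sum_{\square\in\mathbb D_s}\sqrt{|P\cap\square|}.$$
The map $\pi$ does not change these counts. A binomial variable of mean $m\ge1$ has expected square root $\Omega(\sqrt m)$. Hence $\mathbb E\omega_k\gtrsim\sqrt n$.

Each $k$ arises from at most four values of $s$. Lemma 2.3, followed by Lemma 2.1 for the image of $\mu$ under $\pi$, gives
$$\mathbb E\|\pi Z\|_t\ge(c_0\sqrt K-1)\sqrt n.$$
Moving one point changes $\|\pi Z\|_t$ by at most $2t\le2/\log n$. So with probability $1-o(1)$, for all $O(\log^2n)$ pairs $(t',t)$,
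$$\|\pi Z\|_t\ge(c_0\sqrt K-2)\sqrt n.\tag{12}$$
The same argument with $\pi$ the identity proves (ii).

**Charging:** Let $f$ attain $\|\pi Z\|_t$, and let $\pi'$ send each point to the center of its cell in the fine grid. The function $f\circ\pi'-f\circ\pi$ is $O(\ell')$ in size. It is also constant on each part of the common refinement of the fine grid and $\mathbb D_{t'}$. By (11), every transport plan $\sigma$ therefore satisfies
$$\sum_{a,b}\sigma(a,b)\big(f(\pi'a)-f(\pi'b)\big)=\langle f\circ\pi',Z\rangle\ge\|\pi Z\|_t-O(\sqrt n).$$
Suppose that $\sigma$ is greedy for both grids, and split the left side into three parts.

- Edges within a fine cell contribute zero.
- Edges between coarse cells have total mass $O(\sqrt n/\ell)$ by (11). Each unit contributes at most $2t$, so together they contribute $O(\sqrt n)$.
- The remaining edges have total mass $O(\sqrt n/\ell')$. Each unit contributes at most $|a-b|+\sqrt3\,\ell'$, so they contribute at most their cost plus $O(\sqrt n)$.

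Together with (12), this proves (i). ∎

### C.2 Proof of Lemma 4.2

Label each sample point by the sheet it was drawn from, if any. Throughout, $v$ is a node of depth $j$ and $v'$ is its parent. Let $Z_v$ be the part of $Z$ labelled $v$, projected to the square, with $Z_\emptyset=0$ at the root. Let $Y_v$ be the sum of these measures over the subtree of $v$, and let $Y_v^-=Y_v-Z_v$.

The proper descendants of $v$ have total mass at most $2M^{-2j-1}$. Both samples have the same law, so all these measures have mean zero. Consequently $Y_v$ is $nM^{-2j}$-bounded and $Y_v^-$ is $nM^{-2j-1}$-bounded. Summing over the $s_j^{-2}$ lattice points also gives $\mathbb E|Z_v|\lesssim\sqrt n\,M^{-j}/s_j$.

Let $f$ be 1-Lipschitz on $\mathbb R^3$ with $f(0)=0$. Let $f_v$ be the average of $f(\cdot,z_y)$ over the leaves $y$ of the subtree of $v$. Then $f_v$ is 1-Lipschitz, and
$$|f(\cdot,z_v)-\mathsf H_{s_j}f_v|\le3s_j,\qquad|f_v-f_{v'}|\le2t_j .$$
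So $\langle f,Z\rangle$ differs from $\sum_v\langle\mathsf H_{s_j}f_v,Z_v\rangle$ by at most $\sum_v3s_j|Z_v|$, which has expectation $O(J\sqrt n)$. Telescoping along the paths from the root gives
$$\begin{aligned}\sum_v\langle\mathsf H_{s_j}f_v,Z_v\rangle={}&\langle\mathsf H_1f_\emptyset,Y_\emptyset\rangle+\sum_{v:\,j\ge1}\langle\mathsf H_{t_j}(f_v-f_{v'}),Y_v\rangle\\&+\sum_{v:\,j<J}\langle(\mathsf H_{t_{j+1}}-\mathsf H_{s_j})f_v,Y_v^-\rangle+\sum_{v:\,j\ge1}\langle(\mathsf H_{s_j}-\mathsf H_{t_j})f_v,Y_v\rangle .\end{aligned}$$

We bound the expected supremum over $f$ of each term. By the second bound in (3), the first term is $O(\sqrt n)$, and each summand of the second is $O(\sqrt n\,M^{-j})$. By the first bound in (3), each summand of the third is
$$O\big(M^{-j}\sqrt{n\log n/M}\big)=O(\sqrt n\,M^{-j}).$$
There are $M^j$ nodes of depth $j$, so these three terms total $O(J\sqrt n)$.

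In the last term, different depths share their cost. Write $b_j=b_{s_j,t_j}$, and let $y|j$ be the ancestor of the leaf $y$ at depth $j$. The last term is the average, over all leaves $y$, of
$$\sum_{p\ne0}\widehat{f(\cdot,z_y)}(p)\sum_{j=1}^Jb_j(p)\,M^j\langle e_p,Y_{y|j}\rangle .$$
Each variable $M^j\langle e_p,Y_{y|j}\rangle$ has second moment $O(n)$. The intervals $[s_j,t_j]$ are disjoint, so $\sum_jb_j(p)\le1$. By the Cauchy–Schwarz and Minkowski inequalities and (2), the expected supremum is at most a constant times
$$\Big(n\sum_{p\ne0}\frac{(\sum_jb_j(p))^2}{|p|^2}\Big)^{1/2}\le\Big(n\sum_j\sum_{p\ne0}\frac{b_j(p)}{|p|^2}\Big)^{1/2}\lesssim\sqrt{nJ\log M}\lesssim J\sqrt n .$$
Since $w^*=\sup_f\langle f,Z\rangle$, the lemma follows. ∎
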